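# Approximation Thresholds for Assortment Optimization under Mallows Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assortment optimization under a rank-based choice model is as hard to approximate as the independent set problem. Désir, Goyal, Jagabathula, and Segev proposed to smooth such a model by replacing each ranking with a Mallows distribution of concentration $\theta$. The smoothed problem is solved by sorting when $\theta=0$, and it inherits the hardness of the rank-based model as $\theta\to\infty$. We ask how much smoothing makes the problem tractable when the number of segments is unrestricted.

The answer is governed by $\lambda=n\theta$, where $n$ is the number of alternatives, and it has two sharp thresholds. Assuming Gap-ETH, a polynomial-time approximation scheme exists when $\lambda$ is bounded but not when $\lambda\to\infty$. The best polynomial-time approximation ratio then drops to exactly $1/2$, and it stays there as long as $\lambda\le\ln\ln n+O(1)$. Once $\lambda-\ln\ln n\to\infty$, no constant ratio is possible, and for $\ln\ln n\ll\lambda\le n^{1/\ln\ln n}$ the best ratio is $(1+o(1))/\lambda$. The running times of our algorithms are optimal in $\lambda$ up to constant factors in the exponent.

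*Key words:* Mallows model, Assortment Optimization, Approximation Algorithms, Hardness of Approximation

## 1. Introduction

A seller who cannot change prices can still decide which products to offer. An additional product attracts customers who would otherwise leave, but it may divert others from more expensive purchases. Assortment optimization asks for the best trade-off, and its difficulty depends on how customers choose. In the rank-based model, each customer draws a ranking from a given list and picks her highest-ranked available alternative. With $n$ alternatives, it is NP-hard to guarantee even an $n^{-1+\epsilon}$ fraction of the optimal revenue in this model (Aouad et al. 2018).

Désir et al. (2021) smooth the rank-based model by replacing each of its $K$ rankings with a Mallows distribution centered at that ranking. Their motivation is statistical. On the computational side, they note that the hardness carries over when the concentration parameter $\theta$ tends to infinity. Accordingly, their approximation schemes either fix $K$ or restrict the modal rankings.

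However, $\theta\to\infty$ is precisely the limit in which no smoothing takes place. At the other extreme, $\theta=0$, all offered alternatives are equally likely and the problem is solved by sorting. This raises a question that, to our knowledge, has not been studied: *how much smoothing does it take to remove the hardness?*

### 1.1. Our contributions

We answer this question for arbitrary prices, arbitrary modal rankings, and an arbitrary number of segments. Our algorithms are unconditional. Our lower bounds assume the Gap Exponential Time Hypothesis (Gap-ETH). Formal definitions are given in Section 2.

**Theorem 1.** *Let all segments have concentration $\theta(n)\in(0,1]$, let $\lambda=n\theta(n)$, and fix $\epsilon\in(0,1/2)$. Assuming Gap-ETH, the following hold for polynomial-time algorithms.*

*(a) If $\lambda=O(1)$, then the ratio $1-\epsilon$ is attainable.*

*(b) If $\lambda\to\infty$ and $\lambda\le\ln\ln n+O(1)$, then $1/2-\epsilon$ is attainable and $1/2+\epsilon$ is not.*

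*(c) If $\lambda-\ln\ln n\to\infty$, then $1/(3+\lambda-\ln\ln n)$ is attainable and no positive constant is.*

*(d) If $\lambda/\ln\ln n\to\infty$, then $1/\lambda$ is attainable and $\lambda^{-1+\epsilon}$ is not. If in addition $\lambda\le n^{1/\ln\ln n}$, then $(1+\epsilon)/\lambda$ is not attainable.*

In particular, smoothing with any fixed $\theta\in(0,1]$ leaves the $n^{-1+\epsilon}$ barrier intact. The two thresholds come from the following results.

**Choice probabilities.** In Section 3, we show that any $M$ products generate a purchase with probability at least $M/(M+e^{\lambda})$. Consequently, about $e^\lambda$ products suffice for a good assortment.

**Two algorithms.** In Section 4, we search for these products in two ways.

- Searching among all products gives ratio $1-\epsilon$ with $n^{O(e^\lambda/\epsilon)}$ candidate assortments.
- Searching among the most expensive products gives ratio $1/2-\epsilon$ with $2^{O(e^\lambda/\epsilon)}+n$ candidates. This number is polynomial up to $\lambda=\ln\ln n+O(1)$.

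**Matching lower bounds.** Our main contribution, in Section 5, is that neither search can be avoided. On instances of size $|I|$, no constant ratio above $1/2$ can be attained in time $F(\lambda)\,|I|^{o(e^\lambda)}$. No positive constant ratio can be attained in time $2^{o(e^\lambda)}|I|^{O(1)}$. We also determine the leading constant of the best ratio well above the second threshold.

### 1.2. Directly-related literature

The closest work is that of Désir et al. (2021). They give a PTAS when the no-purchase option is last in every modal ranking. For fixed $K$ and polynomially bounded price ratios, they give a quasi-PTAS, and an FPTAS when $\theta$ is bounded away from zero. Rieger and Segev (2024) obtain a quasi-PTAS for the Mallows model without such restrictions on prices or concentration. Our first algorithm and its sample-path analysis are those of Désir et al., combined with a different bound on the no-purchase probability.

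For the unsmoothed model, Aouad et al. (2018) and Berbeglia and Joret (2020) prove logarithmic guarantees for revenue-ordered assortments, and our second algorithm uses their argument. Section 5.3 adapts the independent set reduction of Aouad et al. Assigning prices by color classes is an idea from the pricing literature (Briest and Krysta 2011), where trade-offs between time and approximation have also been studied (Chalermsook et al. 2013). Lemma 2 is a variant of the hardness of agnostically learning monomials (Feldman et al. 2009), which builds on the partition systems of Feige (1998).

The scaling $\theta=\lambda/n$ is familiar in probability (Starr 2009). The integral in Lemma 1 is a finite counterpart of a product formula of Bufetov and Chen (2024, Theorem 1.3) for Mallows permutations of $\mathbb Z$. We use it as a tool and include a direct proof.

## 2. Model and Problem Statement

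### 2.1. Definitions

**Mallows model.** There are $n$ alternatives, namely $n-1$ products and a no-purchase option $0$. We write $[n]=\{1,\dots,n\}$. The Mallows (1957) distribution with modal ranking $\omega$ and concentration $\theta>0$ gives a ranking $\sigma$ probability proportional to $\phi^{\mathrm{dist}(\sigma,\omega)}$. Here $\phi=e^{-\theta}$, and $\mathrm{dist}$ counts the pairs that the two rankings order differently.

**Mixtures.** A mixture has $K$ segments, each with a weight, a modal ranking $\omega_k$, and a concentration $\theta_k$. We set $\lambda=n\max_k\theta_k$.

### 2.2. Problem statement

**Assortment optimization.** Product $a$ has price $r_a\ge0$. When a set $S$ of products is offered, the customer draws a ranking from the mixture and chooses its first alternative in $S\cup\{0\}$. Let $\mathbb P(a|S)$ be the probability that she chooses $a$. The goal is to maximize
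$$R(S)=\sum_{a\in S}r_a\,\mathbb P(a|S),$$
and OPT denotes the maximum. Prices, weights, and the numbers $e^{-\theta_k}$ are rational. The dynamic program of Désir et al. (2021, Theorem 1) evaluates $R(S)$ in polynomial time.

**Schedules.** A *schedule* is a function $\theta(n)\in(0,1]$ such that $e^{-\theta(n)}$ is a rational number computable in time polynomial in $n$. Theorem 1 refers to a fixed schedule. A ratio $\rho(n)$ is *attainable* if a polynomial-time algorithm finds revenue at least $\rho(n)\cdot\mathrm{OPT}$ for all sufficiently large $n$. Our algorithms are deterministic, and our lower bounds also apply to randomized algorithms.

**Assumption 1 (Gap-ETH).** *There are constants $\gamma,\delta\in(0,1)$ and $b\in\mathbb N$ with the following property. Consider 3-CNF formulas with $N$ clauses in which each variable occurs at most $b$ times. No randomized $O(2^{\delta N})$-time algorithm distinguishes the satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses.*

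This hypothesis is due to Dinur (2016) and Manurangsi and Raghavendra (2017). The bound on occurrences is without loss of generality (see Manurangsi 2020).

## 3. Choice Probabilities

Consider a single segment, and identify each alternative with its position in the modal ranking. For $a\in T\subseteq[n]$, let $p(a|T)$ be the probability that $a$ is ranked first among $T$, and let
$$\mathcal N(a,T)=\{j\in T:j\le a\}\cup\{j+1:j\in T,\ j\ge a\}.$$

**Lemma 1.** *For every $a\in T\subseteq[n]$,*
$$p(a|T)=\frac{1-\phi}{\theta}\int_0^\infty\phi^a\prod_{j\in\mathcal N(a,T)}\frac1{1+y\phi^j}\,dy .$$

The proof is in Appendix A.1. We draw two consequences, which are proved in Appendices A.2 and A.3. The first drives our algorithms.

**Claim 1.** *In any mixture, every assortment $S$ satisfies $1-\mathbb P(0|S)\ge |S|/(|S|+e^\lambda)$.*

The second drives our lower bounds. Define
$$\Psi(x)=x\bigl(2+\ln(1+1/x)\bigr),\qquad\Psi(0)=0 .$$
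This function is increasing. Since $\ln(1+y)\le\sqrt y$, it satisfies $\Psi(x)\le3\sqrt x$ on $[0,1]$.

**Claim 2.** *Let $T$ be a set of at most $w$ alternatives, each at least $d\ge1$ positions below $a$ in the modal ranking. The probability that some member of $T$ is preferred to $a$ is at most $\Psi(w\phi^d)$.*

The bound depends on $w$ and $d$ only through $w\phi^d$. This is what allows us to locate the second threshold up to an additive constant.

## 4. Algorithms for Assortment Optimization

Both algorithms take an integer $M\ge1$ and apply to arbitrary mixtures. Throughout, $S^*$ is an optimal assortment.

### 4.1. Enumerating small assortments

**Theorem 2.** *The best assortment of at most $M$ products has revenue at least $\frac{M}{M+e^\lambda}\,\mathrm{OPT}$.*

*Proof.* We may assume $|S^*|>M$. Let $S$ consist of the $M$ most expensive products of $S^*$, and let $r$ be the lowest price in $S$. Fix a ranking. If the customer buys $a$ from $S$, then from $S^*$ she buys either $a$ or a product of price at most $r\le r_a$. If she buys nothing from $S$, then she pays at most $r$ under $S^*$. Hence
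$$\mathrm{OPT}\le R(S)+r\,\mathbb P(0|S).$$
Since $R(S)\ge r(1-\mathbb P(0|S))$, we obtain $R(S)\ge(1-\mathbb P(0|S))\,\mathrm{OPT}$. Now apply Claim 1. $\square$

### 4.2. Enumerating expensive products

**The top-$M$ algorithm.** Index the products so that $r_1\ge\dots\ge r_{n-1}$. The algorithm evaluates all subsets of the $M$ most expensive products and all revenue-ordered assortments $[1],\dots,[n-1]$. It returns the best of these.

**Theorem 3.** *The top-$M$ algorithm examines at most $2^M+n$ assortments, and its revenue is at least*
$$\frac{\mathrm{OPT}}{2+\ln(1+e^\lambda/M)}.$$

*Proof.* We may assume $M<n-1$. Let $\hat R$ be the revenue of the algorithm, and let $S'=S^*\setminus[M]$. Removing products cannot lower the choice probability of a remaining product, so
$$\mathrm{OPT}\le R(S^*\cap[M])+R(S')\le\hat R+R(S').$$
By Claim 1, $\hat R\ge R([M])\ge r_MM/(M+e^\lambda)$. Thus all prices in $S'$ are at most $\hat R(1+e^\lambda/M)$.

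A customer who pays at least $y>0$ under $S'$ also makes a purchase from the revenue-ordered assortment $\{a:r_a\ge y\}$. This event therefore has probability at most $\hat R/y$, and
$$R(S')\le\int_0^{\hat R(1+e^\lambda/M)}\min\{1,\hat R/y\}\,dy=\hat R\bigl(1+\ln(1+e^\lambda/M)\bigr).\qquad\square$$

### 4.3. Consequences and further comments

The positive statements of Theorem 1 follow. For (a), use Theorem 2 with $M=\lceil e^\lambda/\epsilon\rceil=O(1)$. For (b), use Theorem 3 with $M=\lceil e^\lambda/\epsilon\rceil=O(\ln n)$. For (c) and (d), use Theorem 3 with $M=\lceil\ln n\rceil$, noting that for large $n$,
$$2+\ln(1+e^\lambda/M)\le3+\lambda-\ln\ln n\le\lambda .$$

The proof of Claim 1 also shows that Theorems 2 and 3 hold with $\lambda$ replaced by $\max_k\theta_k(n-\omega_k(0))$, where $\omega_k(0)$ is the position of the no-purchase option. This parameter vanishes in the setting of the PTAS of Désir et al. (2021).

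## 5. Matching Lower Bounds

Throughout this section we assume Gap-ETH. In every instance we construct, all segments have the same concentration. We leave segment weights unnormalized, which multiplies all revenues by a common factor.

### 5.1. Building blocks

#### 5.1.1. Tiered segments

Our instances have a set $X$ of $m$ *real* products. All other products are *fillers* of price $0$. Removing fillers from an assortment cannot lower its revenue, so we consider only assortments $S\subseteq X$.

Fix integers $d,D\ge1$. For disjoint and possibly empty *tiers* $T_1,\dots,T_h\subseteq X$, let $\langle T_1,\dots,T_h\rangle$ be the segment with modal ranking
$$T_1,\ d\text{ fillers},\ \dots,\ T_h,\ d\text{ fillers},\ 0,\ D\text{ fillers},\ \text{other real products},\ \text{other fillers}.$$
The order within each block is arbitrary. Real products outside the tiers are *unlisted*. Given $S$, a choice is *faithful* if it lies in the first tier that meets $S$, or if it is $0$ and no tier meets $S$.

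**Claim 3.** *For any set $X'$ of unlisted products, the choice lies in $X'$ with probability at most $\Psi(|X'|\phi^D)$. If $w\ge1+|T_2|+\dots+|T_h|$, then an unfaithful choice other than an unlisted product has probability at most $\Psi(w\phi^d)$.*

*Proof.* A product in $X'$ is chosen only if it is preferred to $0$. An unfaithful choice of the second kind requires some tier to meet $S$. Let $a$ be an offered product in the first such tier. The choice is then $0$ or a member of a later tier, and it is preferred to $a$. Both bounds now follow from Claim 2. $\square$

**Room for the fillers.** A segment with at most $h$ tiers *fits* if $m+1+hd+D\le n$. We will usually take $d$ and $D$ to be the least integers with $\phi^d\le\xi_1$ and $\phi^D\le\xi_2$, for given rationals $\xi_1,\xi_2\in(0,1)$. We call
$$G=h\ln(1/\xi_1)+\ln(1/\xi_2)$$
the *depth* of the construction. Since $\theta=\lambda/n$,
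$$hd+D\le nG/\lambda+h+1.\tag{1}$$
Hence the segments fit whenever
$$\lambda\ge G+1\qquad\text{and}\qquad n\ge(G+1)(m+h+2).\tag{2}$$

When no schedule is prescribed, we pick an integer $g\in[G+1,G+3]$ and set $n=g^2(m+h+2)$ and $\phi=1-g/n$. Then $g\le\lambda\le g+1$, so (2) holds and $e^\lambda=\Theta(e^G)$. We call this the *free choice* of parameters.

**Random segments.** Some constructions consist of $L$ *groups*. Group $j$ has total weight $p_j$, and its modal ranking is random. Let $R_\omega(S)$ be the revenue from a unit-weight segment with modal ranking $\omega$. Sampling turns such a construction into an explicit mixture.

**Claim 4.** *Suppose $p_jR_\omega(S)\le2$ for all $j$, all $S\subseteq X$, and all modal rankings $\omega$ of group $j$. Replace each group $j$ by $Q=\lceil2L^2(m+6)/\eta^2\rceil$ independent samples of weight $p_j/Q$. With probability at least $0.99$, no revenue $R(S)$ with $S\subseteq X$ changes by more than $\eta$.*

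*Proof.* For fixed $S$, the new revenue is an average of $Q$ independent variables in $[0,2L]$ with mean $R(S)$. By Hoeffding's inequality, it deviates by more than $\eta$ with probability at most $2e^{-(m+6)}$. Take a union bound over the $2^m$ assortments. $\square$

#### 5.1.2. Label cover

A label cover instance consists of a bipartite multigraph $(U,V,E)$, a label set $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges satisfied by a labeling. We use the following results.

**Fact 1** (Manurangsi 2020, Theorem 1). *Assume Gap-ETH. For every constant $\zeta>0$ and every function $F$, no algorithm distinguishes value $1$ from value at most $\zeta$ in time $F(k)N^{o(k)}$, where $k=|U|$ and $N$ is the instance size.*

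**Fact 2** (Moshkovitz and Raz 2010). *There is a constant $C$ such that, for every $\zeta=\zeta(N)\in(0,1/2)$, 3-SAT with $N$ clauses reduces to distinguishing value $1$ from value at most $\zeta$. The graph has size at most $(N/\zeta)^C$, we have $\ln|\Sigma|\le\zeta^{-C}$, and the reduction takes time polynomial in $N/\zeta$ and $|\Sigma|$.*

**Fact 3** (Dinur and Steurer 2014, Corollary 1.3). *If an instance has value at most $\zeta$, then its $\nu$-fold parallel repetition has value at most $(4\zeta)^{\nu/4}$.*

Parallel repetition replaces $U,V,E,\Sigma$ by their $\nu$-th powers and preserves value $1$.

The next lemma converts label cover into two random sets. In our instances, the seller will want the assortment to meet $A$ and to avoid $B$.

**Lemma 2.** *Given a label cover instance and an integer $t\ge2$, there are random sets $A,B\subseteq Y=U\times\Sigma$ of size at most $t|\Sigma|$, which can be sampled in time polynomial in $t$ and the instance size, with the following properties. Let $\alpha(S)=\Pr[A\cap S\ne\emptyset]$ and $\beta(S)=\Pr[B\cap S\neq\emptyset]$.*

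1. *If the value is $1$, then some $S\subseteq Y$ with $|S|=|U|$ has $\alpha(S)=1$ and $\beta(S)\le2/t$.*
2. *If the value is at most $t^{-9}$, then $\alpha(S)\le\beta(S)+2/t$ for every $S\subseteq Y$.*

The proof is in Appendix B.1.

### 5.2. The barrier at 1/2

**Theorem 4.** *Fix $\epsilon>0$.*

*(i) For no nondecreasing function $F$ can the ratio $1/2+\epsilon$ be attained in time $F(\lambda)|I|^{o(e^\lambda)}$.*

*(ii) For every schedule with $\lambda\to\infty$, the ratio $1/2+\epsilon$ is not attainable.*

*Proof.* Fix an integer $t\ge2$ with $(1/2+\epsilon)(2-8/t)>1+7/t$. Take a label cover instance of size $N$ with $k=|U|$, whose value is $1$ or at most $t^{-9}$, and apply Lemma 2.

**Construction.** The real products are the elements of $Y$, each of price $1$, and a premium product $z$ of price $t$. Obtain $B^+$ from $B$ by adding each element of $Y$ independently with probability $1/(tk)$. There are two groups:

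- Group 1 has weight $1$ and segment $\langle A\rangle$.
- Group 2 has weight $1/t$ and segment $\langle B^+,\{z\}\rangle$.

Take $\xi_1=1/(18t^2)$ and $\xi_2=1/(9t^4k)$. The depth is $G=\ln k+O(1)$, and
$$\Psi(2\phi^d)\le1/t,\qquad\Psi(t^2k\,\phi^D)\le1/t,\qquad\Psi(\phi^D)\le1/t^2.\tag{3}$$

**Value 1.** Offer $z$ together with the set $S$ from Lemma 2. This assortment has $k+1\le t^2k$ products. By Claim 3 and (3), a choice is unfaithful with probability at most $2/t$. Thus group 1 contributes at least $1-2/t$. The set $B^+$ meets $S$ with probability at most $3/t$, so group 2 contributes at least $1-5/t$. Hence $\mathrm{OPT}\ge2-7/t$.

**Value at most $t^{-9}$.** Consider any assortment, and let $S$ be its intersection with $Y$. Sales of $z$ to group 1 contribute at most $t\,\Psi(\phi^D)\le1/t$. Sales from $Y$ to group 2 contribute at most the weight $1/t$ of that group. By Claim 3, sales of $z$ to group 2 contribute at most $\Pr[B^+\cap S=\emptyset]+1/t$. The revenue is therefore at most
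$$\Pr[\text{a customer of group 1 buys from }S]+\Pr[B^+\cap S=\emptyset]+3/t .$$

*Case 1: $|S|\le t^2k$.* The first term is at most $\alpha(S)+1/t$ by Claim 3, and the second is at most $1-\beta(S)$. By Lemma 2, the total is at most $1+6/t$.

*Case 2: $|S|>t^2k$.* The second term is at most $(1-1/(tk))^{t^2k}\le e^{-t}\le1/t$. The total is at most $1+4/t$.

**Conclusion.** Every segment of group 1 has $R_\omega\le1+1/t$, and every segment of group 2 has $R_\omega\le t$. So Claim 4 applies, and we use it with $\eta=1/t$. In the sampled instance, OPT is at least $2-8/t$ or at most $1+7/t$. An algorithm of ratio $1/2+\epsilon$ distinguishes these cases.

For (i), the free choice gives $|I|=N^{O(1)}$ and $e^\lambda=\Theta(k)$, which contradicts Fact 1.

For (ii), there is a number $n_0(k)$ such that $\lambda\ge G+1$ for all $n\ge n_0(k)$. Increase $n$ until the segments fit. By (2), this happens at some $n\le n_0(k)+N^{O(1)}$. A polynomial-time algorithm would thus solve the label cover problem in time $F(k)N^{O(1)}$ for some function $F$, again contradicting Fact 1. $\square$

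### 5.3. The threshold at ln ln n

To rule out all constant ratios, we need hard instances for which $e^G$ is linear in the size of a formula. We start from a standard construction, proved in Appendix B.2. Let $\iota(H)$ be the independence number of a graph $H$.

**Lemma 3.** *There is an integer $c\ge2$ with the following property. Given a formula as in Assumption 1 and an integer $\ell\ge1$, one can construct a number $W>0$ and a graph $H$ in time polynomial in $c^\ell N$. The graph has at most $c^\ell N$ vertices and maximum degree less than $c^\ell$. If the formula is satisfiable, then $\iota(H)=W$. If every assignment violates at least $\gamma N$ clauses, then $\iota(H)\le(1-\gamma/2)^{\ell-1}W$.*

**Lemma 4.** *Let $H$ have $m$ vertices and maximum degree less than an integer $\Gamma\ge2$. There is a construction with $m$ real products, $m$ two-tier segments, and depth $G=\ln m+O(\Gamma\ln\Gamma)$ such that, whenever the segments fit,*
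$$\tfrac34\,\iota(H)\le\mathrm{OPT}\le\tfrac52\,\iota(H).$$

*Proof.* Greedily find a proper coloring $\chi$ with colors in $[\Gamma]$. In particular, $\iota(H)\ge m/\Gamma$. Each vertex $v$ is a real product of price $r_v=\Gamma^{\chi(v)}$. It also has a segment $\langle T_v,\{v\}\rangle$ of weight $1/r_v$, where $T_v$ consists of the neighbors of $v$ with a smaller color.

Let $\eta=1/(4\Gamma)$, $\xi_1=\eta^2/18$, and $\xi_2=\eta^2/(9m\Gamma^{2\Gamma})$. The depth is as stated, and
$$\Psi(2\phi^d)\le\eta,\qquad\Psi(m\phi^D)\le\eta\,\Gamma^{-\Gamma}.$$

If $S$ is independent, then by Claim 3 the segment of each $v\in S$ buys $v$ with probability at least $1-2\eta\ge3/4$. This proves the lower bound.

For an arbitrary $S$, the set $J=\{v\in S:T_v\cap S=\emptyset\}$ is independent. Consider the segment of a vertex $v$. Unlisted products have price at most $\Gamma^\Gamma$ and contribute at most $\eta$. Other unfaithful choices have price at most $r_v$ and contribute at most $\eta$. Faithful choices contribute at most $1$ if $v\in J$, and at most $1/\Gamma$ otherwise. Therefore
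$$R(S)\le|J|+m(1/\Gamma+2\eta)\le\tfrac52\,\iota(H).\qquad\square$$

**Theorem 5.**

*(i) No positive constant ratio can be attained in time $2^{o(e^\lambda)}|I|^{O(1)}$.*

*(ii) There is a constant $c'>0$ such that, for every schedule with $x=\lambda-\ln\ln n\to\infty$, the ratio $x^{-c'}$ is not attainable.*

*Proof.* Combine Lemmas 3 and 4 with $\Gamma=c^\ell$. Any algorithm whose ratio exceeds
$$\tfrac{10}{3}(1-\gamma/2)^{\ell-1}\tag{4}$$
distinguishes the two kinds of formulas in Assumption 1.

For (i), take $\ell$ to be a sufficiently large constant. The free choice gives $|I|=N^{O(1)}$ and $e^\lambda=O(N)$. The formulas would then be distinguished in time $2^{o(N)}$.

For (ii), set $n=2^{\lceil\kappa N\rceil}$ for a rational constant $\kappa>0$ to be chosen. Then $\lambda=\ln N+x+O(1)$. For large $N$, choose $\ell$ with $x^{1/4}\le c^\ell\le x^{1/3}$. We have $m\le Nx^{1/3}$ and
$$G+1\le\ln N+O(x^{1/3}\ln x)\le\lambda .$$
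Since $x\le n$, we also have $(G+1)(m+4)\le N^2x^{3/4}\le n$. Thus (2) holds.

Because $\ell\ge\ln x/(4\ln c)$, the quantity (4) is eventually below $x^{-c'}$ for a constant $c'>0$ that depends only on $c$ and $\gamma$. The reduction and a polynomial-time algorithm together take time $O(n^{C'})$, where $C'$ does not depend on $\kappa$. Choosing $\kappa\le\delta/C'$ contradicts Assumption 1. $\square$

### 5.4. The optimal ratio above the threshold

**Theorem 6.** *Fix a schedule with $\lambda/\ln\ln n\to\infty$ and a constant $\epsilon_0>0$.*

*(i) If $\lambda\le n^{1/\ln\ln n}$, then the ratio $(1+\epsilon_0)/\lambda$ is not attainable.*

*(ii) In any case, the ratio $\lambda^{-1+\epsilon_0}$ is not attainable.*

To obtain the leading constant in (i), we let prices range over a factor of almost $e^\lambda$. Nearly the entire modal ranking is then needed to keep customers away from unlisted products, and little room remains for separating tiers. We therefore merge all products that are much cheaper than a customer's intended purchase into a single tier.

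*Proof.* Fix a small rational $\epsilon>0$. Given a 3-CNF formula with $N$ clauses, set $n=2^{\lceil\sqrt N\rceil}$. Deciding satisfiability in time polynomial in $n$ contradicts Assumption 1. Note that $\ln N=2\ln\ln n+O(1)$, so $\lambda/\ln N\to\infty$. All estimates below are for large $N$, and implied constants may depend on $\epsilon$.

We first prove (i). Choose an integer $L$ with $(1-2\epsilon)\lambda\le\epsilon L\le(1-\epsilon)\lambda$, and let $t=L^2$.

**The label cover instance.** Apply Fact 2 with $\zeta=(\ln N)^{-1/(2C)}$. The resulting instance has size $N^{O(1)}$ and $\ln|\Sigma|\le\sqrt{\ln N}$. By Fact 3, $\nu=O(\ln\lambda/\ln\ln N)$ repetitions reduce the value for unsatisfiable formulas to at most $t^{-9}$. The repeated instance, of size $N'$, satisfies
$$\ln|\Sigma|=O(\sqrt\lambda\,\ln\lambda),\qquad\ln N'=O\!\left(\frac{\ln N\cdot\ln\lambda}{\ln\ln N}\right).\tag{5}$$
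Writing $\lambda=y\ln N$ with $y\to\infty$ gives $\ln N'=O((1+\ln y)\ln N)=o(\lambda)$. The bound $\ln\lambda\le\ln n/\ln\ln n$ gives $\ln N'=o(\ln n)$. We apply Lemma 2 to this instance.

**Construction.** The real products form $L$ disjoint copies $Y_1,\dots,Y_L$ of $Y$. Thus $\ln m=o(\lambda)$ and $m=n^{o(1)}$. Let $r_j=(1+\epsilon)^j$, and give the products in $Y_j$ price $r_j$. Group $j\in[L]$ has weight $p_j=1/r_j-1/r_{j+1}$, so that
$$p_jr_j=\frac{\epsilon}{1+\epsilon},\qquad\sum_{j\ge i}p_j\le\frac1{r_i}.\tag{6}$$

Let $h=O(\ln\lambda)$ be the least integer with $(1+\epsilon)^{h-1}\ge t$. For group $j$, independently draw a copy $B_i\subseteq Y_i$ of $B$ for each $1\le i<j$ and a copy $A_j\subseteq Y_j$ of $A$. Set $B_i=\emptyset$ for $i\le0$. The segment is
$$\Bigl\langle\ \bigcup_{i\le j-h+1}B_i,\ \ B_{j-h+2},\ \dots,\ B_{j-1},\ A_j\Bigr\rangle .$$
It has $h$ tiers, and all prices in the first tier are at most $r_j/t$.

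Take $d=\lfloor\epsilon n/(4h)\rfloor$ and $D=\lceil(1-\epsilon/2)n\rceil$. The segments fit because $m=o(n)$. In Claim 3 we may take $w=ht|\Sigma|$. Since $\theta d=\Omega(\lambda/\ln\lambda)$, (5) gives
$$\Psi(w\phi^d)\le1/t.\tag{7}$$
Since $r_L\le e^{(1-\epsilon)\lambda}$ and $\phi^D\le e^{-(1-\epsilon/2)\lambda}$, we also have
$$r_L\,\Psi(m\phi^D)\le m\,e^{-\epsilon\lambda/2}(3+\lambda)\le1/t.\tag{8}$$

**Satisfiable formulas.** Offer the set $S$ from Lemma 2 in every copy. The assortment always meets $A_j$, and it meets some $B_i$ with probability at most $2L/t$. By (7) and (8), a customer of group $j$ pays $r_j$ with probability at least $1-(2L+2)/t$. By (6),
$$\mathrm{OPT}\ge(1-o(1))\frac{\epsilon L}{1+\epsilon}\ge(1-3\epsilon-o(1))\lambda .$$

**Unsatisfiable formulas.** Consider any assortment, with parts $S_i\subseteq Y_i$, and put
$$q_i=\beta(S_i)\prod_{i'<i}\bigl(1-\beta(S_{i'})\bigr).$$
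Then $\sum_iq_i\le1$. For a customer of group $j$, there are three possibilities.

- For each $i<j$, with probability $q_i$ the index $i$ is the least one such that $B_i$ meets $S_i$. A faithful choice then costs at most $\max\{r_i,r_j/t\}$.
- No $B_i$ meets $S_i$, but $A_j$ meets $S_j$. By Lemma 2, this has probability at most $q_j+2/t$. A faithful choice then costs $r_j$.
- No tier meets the assortment. A faithful choice then costs nothing.

By (7) and (8), unfaithful choices add at most $2r_j/t$ to her expected payment. In total, she pays at most $\sum_{i\le j}q_ir_i+5r_j/t$ in expectation. By (6), the revenue is at most
$$\sum_iq_ir_i\sum_{j\ge i}p_j+\frac{5L}{t}\le1+\frac5L .$$

**Conclusion of (i).** By (8), $p_jR_\omega\le p_j(r_j+1/t)\le2$. So Claim 4 applies, and we use it with $\eta=1/L$. The sampled instance is built in time polynomial in $n$, and its optimum is at least $(1-4\epsilon)\lambda$ or at most $1+\epsilon$. For sufficiently small $\epsilon$, this proves (i).

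**Proof of (ii).** Suppose that $\lambda\ge2^{\sqrt{\log_2n}}$, so that $\lambda$ is superpolynomial in $N$. Håstad (1999) and Zuckerman (2007) show that the formula can be reduced in polynomial time to a graph $H_0$ with $m_0\ge2$ vertices, where $\iota(H_0)\ge m_0^{1-\epsilon}$ if the formula is satisfiable and $\iota(H_0)\le m_0^\epsilon$ otherwise.

Since $m_0=\lambda^{o(1)}$, some lexicographic power $H$ of $H_0$ has $m\in[\lambda^{1-2\epsilon},\lambda^{1-\epsilon}]$ vertices. Independence numbers multiply under lexicographic products, so $\iota(H)$ is at least $m^{1-\epsilon}$ or at most $m^\epsilon$.

Apply Lemma 4 with $\Gamma=m$. The depth is $O(m\ln m)=o(\lambda)$ and $m=o(n)$, so the segments fit by (1). The optima in the two cases differ by a factor of at least $\frac3{10}m^{1-2\epsilon}\ge\lambda^{1-5\epsilon}$.

The ranges of $\lambda$ covered by this reduction and by that of (i) overlap. For each $n$ we use one that applies, which proves (ii) when $5\epsilon<\epsilon_0$. $\square$

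Theorems 4(ii), 5(ii), and 6 give the negative statements of Theorem 1.

## 6. Conclusions

Mallows smoothing removes the hardness of rank-based assortment optimization in two steps. Constant-factor approximation becomes possible at $\theta=(\ln\ln n+O(1))/n$, where the best ratio jumps to $1/2$. Further smoothing brings no improvement until $\theta=O(1/n)$, where a PTAS appears.

Two quantitative gaps remain. When $x=\lambda-\ln\ln n$ tends to infinity but is $O(\ln\ln n)$, we place the best ratio only between $1/(3+x)$ and $x^{-c'}$. When $\lambda>n^{1/\ln\ln n}$, we determine it only as $\lambda^{-1+o(1)}$. In addition, our hard instances contain many products of negligible price. It would be interesting to know how the thresholds move when the ratio between the extreme prices is bounded.

## Appendix A: Proofs of Section 3

### A.1. Proof of Lemma 1

Let $Z_s=\prod_{i=1}^s\frac{1-\phi^i}{1-\phi}$ be the normalizing constant of the Mallows distribution on $s$ alternatives. Define
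$$\Phi(y)=\prod_{j=1}^{n+1}(1+y\phi^j),\qquad J_s=\int_0^\infty\frac{y^s}{\Phi(y)}\,dy\quad(0\le s\le n-1).$$
We evaluate $J_s$ using the identity
$$\frac{1+y\phi}{\Phi(y)}=\frac{1+y\phi^{n+2}}{\Phi(\phi y)}.\tag{9}$$
Frullani's integral and (9) give
$$\theta=\int_0^\infty\left(\frac1{\Phi(\phi y)}-\frac1{\Phi(y)}\right)\frac{dy}y=\phi(1-\phi^n)J_0 .$$
For $1\le s\le n-1$, multiplying (9) by $y^{s-1}$ and integrating gives
$$J_{s-1}+\phi J_s=\phi^{-s}J_{s-1}+\phi^{n+1-s}J_s,$$
that is, $J_s=\phi^{-s-1}\frac{1-\phi^s}{1-\phi^{n-s}}J_{s-1}$. By induction,
$$\frac{1-\phi}\theta\,J_s=\phi^{-(s+1)(s+2)/2}\,\frac{Z_sZ_{n-s-1}}{Z_n}.\tag{10}$$

Now, $a$ is first among $T$ exactly when the set $P$ of alternatives preferred to $a$ is disjoint from $T$. Fix such a set $P$, of size $s$. For $j\ne a$, let $\hat\jmath=j$ if $j<a$, and $\hat\jmath=j+1$ if $j>a$. The number of inversions between the three blocks $P$, $\{a\}$, and the remaining alternatives is
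$$\Bigl(\sum_{j\in P}j-\frac{s(s+1)}2\Bigr)+\bigl(a-1-|\{j\in P:j<a\}|\bigr)=a+\sum_{j\in P}\hat\jmath-\frac{(s+1)(s+2)}2 .$$
Summing over the orders within the first and last blocks contributes the factor $Z_sZ_{n-s-1}$. By (10), the probability that $P$ is the set preferred to $a$ therefore equals
$$\frac{1-\phi}\theta\,\phi^a\int_0^\infty\frac{\prod_{j\in P}(y\phi^{\hat\jmath})}{\Phi(y)}\,dy .$$
Summing over $P\subseteq[n]\setminus T$ turns the numerator into $\prod_{j\in[n]\setminus T}(1+y\phi^{\hat\jmath})$. The lemma follows because $\{\hat\jmath:j\in[n]\setminus T\}=[n+1]\setminus\mathcal N(a,T)$. $\square$

### A.2. Proof of Claim 1

Fix a segment with modal ranking $\omega$, and let $T$ be the set of positions of $S\cup\{0\}$. If $i<j$ are consecutive elements of $T$, then $\mathcal N(j,T)$ is obtained from $\mathcal N(i,T)$ by replacing $i+1$ with $j$. The ratio of the corresponding integrands in Lemma 1 is
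$$\phi^{j-i}\,\frac{1+y\phi^{i+1}}{1+y\phi^j}\in[\phi^{j-i},1].$$
Chaining these bounds gives $\phi^{j-i}p(i|T)\le p(j|T)\le p(i|T)$ for all $i<j$ in $T$.

Hence each offered product is at least $\phi^{n-\omega(0)}\ge e^{-\lambda}$ times as likely to be chosen as $0$. Averaging over segments and summing over $S$, we obtain $1-\mathbb P(0|S)\ge|S|e^{-\lambda}\,\mathbb P(0|S)$. This is equivalent to the claim. $\square$

### A.3. Proof of Claim 2

Let $x=w\phi^d$. The probability in question is $p(a|\{a\})-p(a|T\cup\{a\})$. By Lemma 1, after rescaling $y$, it equals
$$\frac{1-\phi}\theta\int_0^\infty\frac{1-\prod_{j\in T}(1+y\phi^{j-a+1})^{-1}}{(1+y)(1+\phi y)}\,dy .$$
The numerator is at most $\min\{1,\phi yx\}$, so the integrand is at most $\min\{x/(1+y),\,1/(\phi y^2)\}$. Splitting at $y=1/(\phi x)$ bounds the integral by
$$x\ln\Bigl(1+\frac1{\phi x}\Bigr)+x\le x\bigl(\theta+\ln(1+1/x)+1\bigr).$$
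The claim follows from $(1-\phi)/\theta\le\min\{1,1/\theta\}$. $\square$

## Appendix B: Proofs of Section 5

### B.1. Proof of Lemma 2

**Construction.** Let $v$ be the endpoint in $V$ of a uniformly random edge. Let $e_i=(u_i,v)$, for $i\in[t]$, be independent uniformly random edges at $v$. Independently, draw a uniformly random function $f:\Sigma\to[t]$ and a set $\Sigma'$ that contains each label independently with probability $t^{-2}$. Define
$$A=\{(u_i,s):i\in[t],\ f(\pi_{e_i}(s))=i\},$$
$$B=\{(u_i,s):i\in[t],\ f(\pi_{e_i}(s))=1\text{ or }s\in\Sigma'\}.$$
An equation involving an undefined $\pi_{e_i}(s)$ is regarded as false.

**Property 1.** Let $(s_u)_{u\in U\cup V}$ satisfy all edges, and take $S=\{(u,s_u):u\in U\}$. For $i=f(s_v)$, the pair $(u_i,s_{u_i})$ lies in $A$, so $\alpha(S)=1$. The set $B$ meets $S$ only if $f(s_v)=1$ or some $s_{u_i}$ lies in $\Sigma'$. Hence $\beta(S)\le2/t$.

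**Property 2.** Let $S_u=\{s:(u,s)\in S\}$ and $P_i=\pi_{e_i}(S_{u_i})$. We condition on $e_1,\dots,e_t$ and distinguish three cases.

*Case 1: some $|S_{u_i}|$ exceeds $t^3$.* Then $B$ misses $S$ with probability at most $(1-t^{-2})^{t^3}\le1/t$.

*Case 2: all $|S_{u_i}|\le t^3$, and the sets $P_i$ are pairwise disjoint.* Then $A$ misses $S$ with probability exactly $(1-1/t)^{\sum_i|P_i|}$, and $B$ misses $S$ with at most this probability.

In both cases, the conditional probability that $A$ meets $S$ exceeds that for $B$ by at most $1/t$. It remains to show that the last case has probability at most $1/t$.

*Case 3: all $|S_{u_i}|\le t^3$, and $P_i\cap P_j\ne\emptyset$ for some $i\ne j$.* Let $\mu$ be the probability that $|S_{u_1}|,|S_{u_2}|\le t^3$ and $P_1\cap P_2\neq\emptyset$. By symmetry, Case 3 has probability at most $t^2\mu$.

To bound $\mu$, label each $u\in U$ by a uniformly random element of $S_u$. For each $v\in V$, draw a uniformly random edge $e'=(u',v)$ and a fresh uniformly random $s'\in S_{u'}$, and label $v$ by $\pi_{e'}(s')$. Use an arbitrary label whenever these rules are undefined.

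For a uniformly random edge $e=(u,v)$, the pair $(e,e')$ is distributed as $(e_1,e_2)$. So the labeling satisfies at least a $\mu t^{-6}$ fraction of the edges in expectation. Since the value is at most $t^{-9}$, we get $\mu\le t^{-3}$, as required. $\square$

### B.2. Proof of Lemma 3

We combine the graph of Feige et al. (1996) with the expander walks of Alon et al. (1995).

For a suitable constant $g$, construct a $g$-regular multigraph on the $N$ clauses whose nontrivial normalized eigenvalues are at most $1/2$ in absolute value (Arora and Barak 2009, Chapter 21). It has $W=Ng^{\ell-1}$ walks with $\ell$ vertices. The fraction of these walks that stay inside a set of density at most $\mu$ is at most $(\mu+(1-\mu)/2)^{\ell-1}$ (Alon et al. 1995).

A vertex of $H$ is a walk together with a selection of one literal from each of its $\ell$ clauses, where no two selected literals are complementary. Two vertices are adjacent if they have the same walk or select complementary literals.

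There are at most $3^\ell W$ vertices. A vertex selects at most $\ell$ variables, each variable occurs in at most $b$ clauses, and each clause lies on at most $\ell g^{\ell-1}$ walks. The degree is therefore less than $3^\ell\ell^2bg^{\ell-1}$, and we may take $c=12bg$.

An independent set contains at most one vertex per walk, and a satisfying assignment yields one with exactly $W$ vertices. Conversely, the literals selected by an independent set extend to an assignment that satisfies all clauses on its walks. If every assignment violates at least $\gamma N$ clauses, then the walk bound with $\mu=1-\gamma$ gives $\iota(H)\le(1-\gamma/2)^{\ell-1}W$. $\square$
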